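# Exponential quantum speedups on planar graphs and for functions of planar matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $A$ be a sparse Hermitian matrix whose nonzero positions and values are available only through an oracle. The known exponential quantum speedups for walking on the graph of $A$, or for estimating entries of $f(A)$, use highly connected graphs. We show that the graph can be planar, and even of treewidth two. We construct unweighted planar graphs of degree $\mathrm{poly}(n)$ on $2^{\mathrm{poly}(n)}$ vertices which a quantum walk traverses in time $\mathrm{poly}(n)$, while classical algorithms need $2^{\Omega(\sqrt n)}$ queries. For a continuous function $f:[-1,1]\to[-1,1]$, let $d$ and $d'$ be its approximate degrees at errors $\varepsilon$ and $\varepsilon/8$. We show that, for large $d$, computing $\langle i|f(A)|i\rangle\pm\varepsilon/2$ for planar matrices of sparsity $s=\mathrm{poly}(d'/\varepsilon)$ requires $2^{\Omega(\sqrt d)}/s$ classical queries, against $\mathrm{poly}(d'/\varepsilon)$ quantum queries. For $f(x)=\cos(tx)$ we obtain a separation of $O(t)$ versus $2^{t^{\Omega(1)}}$ with 4-sparse planar matrices. The main new technique is a lower bound for exploring graphs in which short cycles are easy to find.

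## 1 Introduction

Many quantum algorithms apply a function to a sparse matrix that is too large to write down. In the query model this can be exponentially faster than any classical method. Childs et al. [6] proved this for a quantum walk between the two roots of the welded tree graph. Montanaro and Shao [14] proved a general version: for every continuous $f$, the classical cost of estimating an entry of $f(A)$ is exponential in the approximate degree of $f$.

Both lower bounds come from highly connected graphs. The welded tree has a random cycle through exponentially many leaves. The matrices of [14] encode the Forrelation circuit [1] and contain large butterfly networks. One might suspect that such connectivity is necessary. For example, a planar graph of radius $\rho$ has treewidth $O(\rho)$ [16], so the part that a quantum walk reaches in polynomial time has no room for either structure. In this work we show that exponential speedups nevertheless occur on planar graphs of treewidth two.

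We first fix the terminology.

**Definition 1.1 (Approximate degree).** For continuous $f:[-1,1]\to[-1,1]$, let $\widetilde{\deg}_\varepsilon(f)$ be the least degree of a real polynomial $p$ with $|f-p|\le\varepsilon$ on $[-1,1]$.

**Definition 1.2 (Planar matrices and their oracles).** The graph of a Hermitian matrix $A$ has an edge $ij$ whenever $i\neq j$ and $A_{ij}\ne0$. We call $A$ *planar* if this graph is planar, and *$s$-sparse* if each row has at most $s$ nonzero entries. As in [14], one oracle returns the position of the $j$-th nonzero entry of row $i$, and a second returns $A_{ij}$. Row indices are also called *names* of vertices.

The algorithm is not told which names are adjacent. It must learn this from the oracle, as in [6], and all our lower bounds use this assumption.

**Problem 1.3.** How large can the quantum speedup be for traversing a planar graph, or for estimating an entry of $f(A)$ when $A$ is planar?

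Our first result concerns traversal.

**Theorem 1.4 (Traversing planar graphs).** For all large $n$ there is an unweighted planar graph of treewidth two, with maximum degree $O(n^8)$ and $2^{O(n^{5/2}\log n)}$ vertices, that has an *entrance* and an *exit* with the following properties. The exit is the only vertex of its degree. Give the vertices random names of a suitable length $\mathrm{poly}(n)$, and give the algorithm the name of the entrance. Then:

- a quantum algorithm finds the exit with probability at least $2/3$ using $\mathrm{poly}(n)$ queries and gates;
- a classical algorithm making at most $2^{\sqrt n/11}$ queries finds the exit with probability at most $2^{-\Omega(\sqrt n)}$.

The same graphs, with weights, give a lower bound for every continuous function. All estimation problems below allow failure probability $1/3$.

**Theorem 1.5 (Functions of planar matrices).** Let $f:[-1,1]\to[-1,1]$ be continuous and let $\varepsilon\in(0,1)$. Put $d=\widetilde{\deg}_\varepsilon(f)$ and $d'=\widetilde{\deg}_{\varepsilon/8}(f)$, and assume that $d$ exceeds an absolute constant. There is a family of real planar matrices $A$ of treewidth two, with $\|A\|\le1$, sparsity $s=O(d'^7/\varepsilon^2)$ and dimension $2^{O(d^{5/2}\log s)}$, on which computing $\langle i|f(A)|i\rangle\pm\varepsilon/2$ requires
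$$\Omega\big(2^{\sqrt d/21}/s\big)$$
classical queries.

Phase estimation solves this problem with $O(sd'^2/\varepsilon^2)$ quantum queries [14, Section 4]. So whenever $d'$ and $1/\varepsilon$ are polynomial in $d$, the separation is $\mathrm{poly}(d)$ versus $2^{\Omega(\sqrt d)}$. This covers Chebyshev polynomials, powers $x^k$ and $\cos(tx)$ at small constant error. For Hamiltonian simulation we can also make the sparsity constant.

**Theorem 1.6 (Constant sparsity).** For all large $t$ there is a family of real 4-sparse planar matrices $H$ of treewidth two, with $\|H\|\le1$ and dimension $2^{\mathrm{poly}(t)}$, on which computing $\langle i|\cos(tH)|i\rangle\pm1/4$ requires $2^{t^{\Omega(1)}}$ classical queries. The quantum query complexity is $O(t)$.

Throughout, "exponential" refers to a gap of $\mathrm{poly}(n)$ versus $2^{n^{\Omega(1)}}$. Table 1 compares these results with earlier ones.

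| Source | Graph | Quantum | Classical |
|---|---|---|---|
| [6] | welded trees, nonplanar | $\mathrm{poly}(n)$ | $2^{\Omega(n)}$ |
| [14] | butterfly networks, nonplanar | $\mathrm{poly}(d)$ | $2^{\Omega(d)}$ |
| [12, 17] | trees, series-parallel graphs | $\mathrm{poly}(n)$ | $n^{\Omega(\log\log n)}$ |
| Theorem 1.4 | planar, treewidth two | $\mathrm{poly}(n)$ | $2^{\Omega(\sqrt n)}$ |
| Theorem 1.5 | planar, treewidth two | $\mathrm{poly}(d)$ | $2^{\Omega(\sqrt d)}$ |

*Table 1. Query separations. The rows involving $d$ assume constant error and polynomially related approximate degrees. The last two rows have polynomial sparsity.*

### 1.1 Summary of the key ideas

We start with two complete $D$-ary trees of height $n$ whose leaves are identified. This graph is planar, and a quantum walk crosses it quickly [7]. A classical algorithm can also cross it, by descending one tree and climbing the other.

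To obstruct the climb, we add false parents until each internal vertex has $u$ parents. A false parent hangs from a cut edge, so planarity is preserved. Behind it lies an imitation of what one sees above a true parent. The new edges change the normalised adjacency matrix by $O(u/\sqrt D)$ in norm, which the quantum walk does not notice when $D$ is a large polynomial.

The lower bound for welded trees shows that a classical algorithm never finds a cycle. Here short cycles are easy to find, and they are useful. Suppose we want the mirror image of a vertex $v$. We choose two descendants $r$ levels below $v$, under different children, and find their mirror images recursively. We then search upwards from both until the searches meet. If parents can be told from children, this crosses the graph with about $2^{n/r}u^r$ queries.

Our main lemma shows that a tradeoff of this kind is unavoidable. We reveal the mirror image of every short explored path that joins two pieces whose mirror images are already known. The algorithm is then very unlikely to close any other cycle. To gain height $2r+1$, a known piece must double its number of leaves. Taking $r\approx\sqrt n$ gives the lower bound.

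False parents need false parents of their own, so the graph described so far is infinite. Cutting it off at a fixed radius would reveal the direction of the true parent. We hide the cut with a hierarchy of dead ends, adapting an idea of Hastings [11] and of Gilyén, Hastings and Vazirani [8].

Finally, the columns of the two trees can carry any tridiagonal matrix. The connection between dual polynomials and tridiagonal matrices developed in [14] then gives Theorem 1.5.

### 1.2 Related results

Childs, Farhi and Gutmann [7] compared quantum and classical random walks on two trees with identified leaves. The random weld of [6] was introduced because that graph is easy for other classical algorithms. Later exponential separations use expanders [8] or random hierarchical graphs [2]. Carolan et al. [5] ask for traversal speedups that do not come from modifying or composing welded trees. Our graphs contain no weld or expander, and only their names and neighbour orders are random.

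Zhan, Kimmel and Hassidim [17] proved a superpolynomial speedup for evaluating formulas under a promise. Jeffery and Kimmel [12] recast it as connectivity in series-parallel graphs. Hastings [11] used recursively attached trees to prove a lower bound of $\exp(\Omega(\log^2n))$ for adiabatic computation without a sign problem. We know of no earlier exponential separation on planar graphs or on graphs of bounded treewidth.

### 1.3 Outline of the paper

Section 2 collects preliminary facts, and Section 3 constructs the graphs. Section 4 proves the classical lower bound for finding the exit. Section 5 analyses the quantum walk and proves the three theorems.

## 2 Preliminaries

### 2.1 Doubles of trees

The *double* of a tree consists of a left and a right copy of it, with corresponding leaves identified. The two copies of a vertex or edge are *twins*, and a leaf is its own twin.

The double of a finite rooted tree is series-parallel, by induction on its height. It therefore has treewidth at most two. This bound is preserved by subdividing edges and by joining graphs with cut edges. Graphs of treewidth at most two are planar.

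### 2.2 Tridiagonal matrices

The next lemma is a version, for diagonal entries, of the construction in [14].

**Lemma 2.1.** Let $d=\widetilde{\deg}_\varepsilon(f)$ and $1\le m\le d/2$. There are real symmetric tridiagonal matrices $J_0,J_1$ of norm at most 1, with positive off-diagonal entries and sizes between $m$ and $d+1$, which have the same leading $m\times m$ submatrix and satisfy
$$f(J_0)_{11}-f(J_1)_{11}>2\varepsilon .$$

*Proof.* The best approximation to $f$ of degree $d-1$ has error greater than $\varepsilon$. By duality [14, Section 3], there is a signed measure of total variation 1, supported on at most $d+1$ points, that annihilates polynomials of degree less than $d$ and integrates $f$ to more than $\varepsilon$. Doubling its positive and negative parts gives probability measures $\mu_0,\mu_1$. They have disjoint supports and equal moments up to order $d-1$.

Each has at least $m$ atoms. Otherwise some nonnegative polynomial of degree at most $2m-2$ would vanish exactly on the support of one of them, and its two integrals would differ.

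Let $J_b$ represent multiplication by $x$ in the orthonormal polynomial basis of $L^2(\mu_b)$. This is a tridiagonal matrix of norm at most 1 with $f(J_b)_{11}=\int f\,d\mu_b$. Its leading $m\times m$ submatrix depends only on the moments up to order $2m-1$; see [10]. ∎

**Lemma 2.2.** Let $A,B$ be Hermitian with norm at most 1. If $p$ has degree $e$ and $|p|\le3/2$ on $[-1,1]$, then $\|p(A)-p(B)\|\le3e^3\|A-B\|$.

*Proof.* The recurrence for the Chebyshev polynomials gives
$$T_j(A)-T_j(B)=U_{j-1}(A)(A-B)+2\sum_{i=1}^{j-1}U_{j-1-i}(A)(A-B)T_i(B).$$
Since $\|U_i(A)\|\le i+1$, this has norm at most $j^2\|A-B\|$. Every Chebyshev coefficient of $p$ has absolute value at most 3. ∎

## 3 Construction of the graphs

Let $n$ be large and let $D\ge4$ be a power of two. Put
$$k=\lceil\sqrt n\rceil,\qquad u=k+2,\qquad L=4ku .$$

### 3.1 An infinite graph

Let $B_h$ be the double of the complete $D$-ary tree of height $h$. Its two roots are its *tops*. Leaves have height 0, and every other vertex has a positive height and a side, left or right. A neighbour one level higher is a *parent*, and a neighbour one level lower is a *child*.

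Let $B_h^-$ be obtained from $B_h$ by deleting one child of a top, its twin, and all their descendants. Copies of $B_h$ and $B_h^-$ are called *blocks*.

Start with a copy of $B_n$, the *first block*. Its left top is the entrance and its right top is the exit. Whenever a vertex $v$ of height $h\in\{1,\dots,n-1\}$ has fewer than $u$ parents, do the following.

1. Add a new copy of $B_{h+1}^-$, and join $v$ to its top on the same side. Call this edge an *up-link leaving $v$*.
2. Add a new copy of $B_h$. Join the other top of the new $B^-_{h+1}$ to the top of $B_h$ on the same side. Call this edge a *down-link*.

Applying these rules forever, to all vertices, gives an infinite graph $\mathcal G_u$. We define $\mathcal G_3$ in the same way with three parents in place of $u$.

In $\mathcal G_u$, every vertex of positive height has $D$ children, and every vertex of height $1,\dots,n-1$ has $u$ parents. The links are cut edges and arrange the blocks in a rooted tree. Each block except the first has an *entry link*, which meets it at a top. Each vertex meets at most $u+1$ links.

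For use in Theorem 1.6, we regard the $D$ child edges of a vertex as the leaves of a complete binary tree, called its *fan*. Twins in a block have corresponding fans. In $B_h^-$, the entry link and the down-link take the places of the two deleted edges.

### 3.2 Truncation

At each vertex of height $1,\dots,n-1$, assign the *marks* $1,\dots,k-1$ to distinct up-links leaving it. Do this uniformly and independently at all vertices. Exactly three parent edges remain unmarked, so the unmarked component of the entrance is a copy of $\mathcal G_3$.

For a block $\beta$, consider the path of blocks from the first block to $\beta$.

- The *level* of $\beta$ is the smallest mark on this path, or $k$ if there is none.
- The *origin* of $\beta$ is the first block on the path with that level.
- The *age* of $\beta$ is the number of up-links between its origin and $\beta$.

When a path first reaches a block of age $L$, delete that block and everything beyond it, except for the endpoint of its entry link. This remaining vertex is a *stub*, and it inherits the level and origin of the block. Call the resulting graph $G$.

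All up-links leaving a given vertex lead to isomorphic branches of $\mathcal G_u$. Hence the isomorphism type of $G$ does not depend on the marks.

**Lemma 3.1.** The graph $G$ is planar, has treewidth two and maximum degree $D+u$, and has at most $(D+u)^{O(n^{5/2})}$ vertices.

*Proof.* The blocks are doubles of trees, and the links are cut edges. Levels never increase along a path from the entrance, so such a path has at most $k(L+1)$ up-links. No two consecutive links on it are down-links. Each block has diameter $O(n)$, so $G$ has radius $O(nkL)=O(n^{5/2})$. ∎

### 3.3 The oracle

A *numbering* at a vertex consists of any ordering of its parents, together with the left-to-right ordering of its children in some drawing of its fan. At a leaf, the left parent always comes first. The position of an edge in the numbering is its *port*. At a vertex of positive height, the numberings are permuted simply transitively by the product of the symmetric group on the parents and the automorphism group of the fan.

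Choose the numberings uniformly and independently. A finite path may be attached at the exit. Give the vertices distinct random names from a set about $2^n$ times larger than the vertex set. Unused names are isolated vertices.

A *row query* at a name returns the height and side of the vertex, and the names of all its neighbours in port order. This is at least as strong as an adjacency-list query, whatever order that list uses.

**Proposition 3.2.** A classical algorithm that starts with the name of the entrance and makes at most $2^{\sqrt n/10}/(D+3)$ row queries sees the name of the exit, or queries the exit or the attached path, with probability at most $2^{-\Omega(\sqrt n)}$.

## 4 Lower bounds analysis

A name that has not been seen belongs to a vertex with probability $O(2^{-n})$. Up to a negligible error, we may therefore assume that the algorithm queries only names it has seen. The names then convey only whether two vertices are equal, so we replace them by their order of first appearance.

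### 4.1 Hiding the truncation

The following argument adapts the recursive decorations of [8, 11] to our tree of blocks.

**Lemma 4.1.** An algorithm making $q<2^{k-1}$ row queries queries a stub of level $k$ with probability at most $2kq^3e^{-4k}$.

*Proof.* Fix the coins of the algorithm and the numberings on $\mathcal G_u$. Only the marks remain random. The run is determined by which of the queried vertices are stubs.

A *region* is the set of all blocks and stubs with a given origin. Its *branch* consists of the origin and everything beyond it. The region is *exhausted* once one of its stubs is queried.

We show that, with the stated exception probability, every exhausted region of level $i\ge2$ has two exhausted regions of level $i-1$ in its branch. Distinct regions of equal level have disjoint branches. Exhausting the region of level $k$ would then exhaust $2^{k-1}$ regions of level 1, which is impossible with $q$ queries.

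Fix $i\ge2$ and $t\le q$. Suppose that query $t$ is the first query in a block $\beta$, and that $\beta$ is the origin of a region $X$ of level $i$. For a given $\beta$, this event depends only on marks chosen outside the branch of $X$. Condition on those marks, and also on the marks $1,\dots,i-2$ inside the branch. The only stubs not determined by this conditioning are those of level $i$ or $i-1$ in the branch.

Suppose that $X$ becomes exhausted while at most one region $Y$ of level $i-1$ in its branch is exhausted. The undetermined stubs queried before that moment all belong to $Y$. They are exactly the queried vertices that lie $L$ up-links beyond the origin of $Y$, with no lower mark in between. So the run up to that moment is determined by the time at which $Y$ is first entered, or by the absence of $Y$.

There are thus at most $q+1$ possible runs, each fixed by the conditioning. The stub that exhausts $X$ is one of at most $q(q+1)$ fixed vertices.

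For such a vertex to be a stub of $X$, its path from $\beta$ must contain $L$ up-links, none with a mark below $i$. These links leave distinct vertices. Given that they have no mark below $i-1$, each independently has mark $i-1$ with probability at least $1/u$. The event therefore has probability at most $q(q+1)e^{-L/u}$. Summing over $i$ and $t$ proves the lemma. ∎

### 4.2 Exploring the double of an infinite tree

We next study a more symmetric graph. Let $T$ be the infinite tree with heights $0,\dots,n$ in which:

- each vertex of positive height has $D$ children, arranged in a fan;
- a vertex has one parent at height 0, no parent at height $n$, and three parents otherwise.

Let $T^{(2)}$ be its double, with independent uniform numberings at all vertices. Fix $a\in T$ of height $n$, with copies $a_L$ and $a_R$.

A player starts at $a_L$. In one *step*, the player chooses a known vertex and a port. The player learns which known vertex lies at the other end, or that it is new, and also learns the port of the edge there. Let $K$ be the connected graph of known vertices and edges.

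We give the player extra information, recorded in a *certified* subforest $C\subseteq T$. All copies of its vertices and edges belong to $K$, and the player is told which of them are twins. We call these copies certified too. The components of $C$ are *clusters*. A leaf is certified as soon as it is known.

Put $r=\lceil\sqrt n\rceil$. After each step, we apply the following rule as long as possible, breaking ties by order of discovery.

> **Hint.** If $K$ contains a path of length at most $2r+1$ whose ends lie over different clusters and whose inner vertices are uncertified, add the twin path to $K$, with its ports, and certify the path.

The inner vertices of such a path are not leaves, so it stays on one side and projects to a path in $T$. Each hint merges two clusters.

The player's *view* consists of the history of $K$ as an abstract graph, with its ports and certified twins. Let $\bar K$ be obtained from $K$ by identifying certified twins. We call its vertices *nodes* and root it at $a_L$. When no further hint applies,
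$$\text{distinct clusters are at distance greater than }2r+1\text{ in }\bar K. \tag{4.1}$$
There is a natural projection $\phi:\bar K\to T$. The player knows $\bar K$ but does not know $\phi$.

**Lemma 4.2.** Suppose the player makes $Q\le2^{\sqrt n/10}$ steps. With probability $1-2^{-\Omega(\sqrt n)}$, after every step and its hints, $\bar K$ is a tree and $a_R\notin K$.

*Proof.* Hints add no leaves. So there are at most $Q$ known leaves and at most $Q$ hints, and $K$ has at most $(2r+2)Q$ vertices.

Consider a view in which $\bar K$ is a tree and (4.1) holds. Call a homomorphism $\psi:\bar K\to T$ *admissible* if it preserves heights, sends the root to $a$, and makes the recorded ports at each vertex of $K$ agree with some numbering. Under such a map, two edges at a node can have the same image only if the node is certified and the edges are uncertified and on opposite sides.

A *fold* of length $\ell$ is a pair of distinct paths of length $\ell$ that start at the same certified node, contain no other certified node, and have the same image. The two paths necessarily lie on opposite sides.

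**Claim 1.** *If an admissible $\psi$ has no fold of length $r$, then any two distinct nodes with the same image are the ends of a fold. In particular, the induced map $K\to T^{(2)}$ is injective.*

Take the path in $\bar K$ between two such nodes and cut it at its certified nodes. The resulting segments are of three kinds:

- single certified edges;
- segments joining different clusters, which have length greater than $2r+1$;
- at most two end segments, each with an uncertified endpoint.

Each segment maps to a path without backtracking. Where two segments meet, their images cancel along fewer than $r$ edges. A certified edge does not cancel at all. So any segment of the first two kinds retains an edge after all cancellations.

A nonempty walk without backtracking in a tree is not closed. The path must therefore consist of two end segments that cancel completely. These form a fold, which proves the claim.

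**Claim 2.** *Given the view, the probability that $\phi$ has a fold of length $r$ is at most $2\theta$, where $\theta=((2r+2)Q)^3\,2^{1-r/2}$.*

Fix the player's coins. Consider an admissible $\psi$ that is injective on $K$, and the event that the numberings agree with the recorded ports along $\psi$. At each vertex, the agreeing numberings form a coset of the stabiliser of the known ports. The probability of this event is therefore the same for all such $\psi$.

On each of these events, the steps and hints produce exactly the given view. The events are disjoint, and one of them holds whenever the view occurs. Hence $\phi$ is uniform among the admissible maps that are injective on $K$.

Now let $\psi$ be uniform among *all* admissible maps. Since $\bar K$ is a tree, we can generate $\psi$ outwards from the root, choosing uniformly at each node how its remaining edges are mapped. By symmetry, the number of choices does not depend on earlier choices.

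Fix two paths that could form a fold of length $r$. They leave their common start by different edges, so at least one of them, say $z_0,z_1,\dots,z_r$, leads away from the root. Condition on the images of all nodes except the proper descendants of $z_1$. This fixes the image of the other path.

For $1\le i<r$, the image of $z_iz_{i+1}$ is uniform on an orbit of the stabiliser of the incoming edge. If $z_{i+1}$ is a parent of $z_i$, this orbit has at least two elements. If $z_{i+1}$ is a child and $z_{i-1}$ is a parent, it has $D$ elements. In the remaining case both are children of $z_i$, which cannot happen for two consecutive values of $i$.

The two images thus agree with probability at most $2^{1-r/2}$. A pair of paths is specified by three nodes, so $\psi$ has a fold of length $r$ with probability at most $\theta\le1/2$. By Claim 1, $\psi$ is injective on $K$ with probability at least $1/2$. Conditioning on injectivity proves the claim.

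Let $O\subseteq T$ be the subforest of vertices and edges all of whose copies lie in $K$. It contains $C$.

**Claim 3.** *If $\phi$ has no fold of length $r$, then after the next step and its hints, $\bar K$ is a tree and*
$$\text{every vertex of }O\text{ is joined to }C\text{ by a path in }O\text{ of length at most }r. \tag{4.2}$$

Before the step, Claim 1 gives (4.2) with $r-1$ in place of $r$. Suppose the step follows a copy of the edge $xy\in T$, starting over $x$, and puts $y$ into $O$ for the first time. If $y$ is a leaf, it is certified.

Otherwise, the other copy of $y$ was already known. The projection of $K$ was then a subtree containing $x$ and $y$, so the other copy of $xy$ was known too. Thus $x$ was in $O$, and $xy$ now is. In both cases (4.2) holds after the step. Hints add only certified vertices and edges to $O$, so they preserve it.

Suppose that, after the hints, a component of $O$ contains two clusters. Assign each of its vertices to a nearest cluster. Some edge has its ends assigned to different clusters. By (4.2), these clusters are joined in $O$, and hence in $\bar K$, by a path of length at most $2r+1$. This contradicts (4.1). So every component of $O$ contains exactly one cluster.

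Write $\chi$ for the number of vertices minus the number of edges. The projection from $\bar K$ is two-to-one over $O\setminus C$ and one-to-one over the rest of its image, which is a tree. Therefore
$$\chi(\bar K)=1+\chi(O)-\chi(C)=1 .$$
As $\bar K$ is connected, it is a tree. This proves the claim.

Initially $\bar K$ is a single node. By Claims 2 and 3, it remains a tree and (4.2) holds throughout, except with probability $2Q\theta=2^{-\Omega(\sqrt n)}$.

It remains to bound the heights of clusters. We use the doubling argument familiar from Horton–Strahler numbers: a cluster with $\lambda$ leaves of $T$ has height at most $(2r+1)\log_2\lambda$. This is true for a single leaf. If a hint merges clusters with $\lambda_1\le\lambda_2$ leaves, then each vertex of the new path has height at most
$$(2r+1)(1+\log_2\lambda_1)\le(2r+1)\log_2(\lambda_1+\lambda_2).$$

By (4.2), every vertex of $O$ has height at most $(2r+1)\log_2Q+r<n$. Hence $a\notin O$, and so $a_R\notin K$. ∎

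### 4.3 From the double to the tree of blocks

There is a covering map $\pi:\mathcal G_3\to T^{(2)}$, meaning a graph homomorphism that is bijective on the edges at each vertex. We define it block by block, preserving heights, sides, fans and twins within blocks. Descendants in $T$ are the vertices reached by moving only downwards.

Map the first block onto the double of the subtree formed by $a$ and its descendants. At a vertex $v$ that is already mapped, match the up-links leaving $v$ with the unused parent edges at $\pi(v)$. Map each attached $B_{h+1}^-$ onto the double of the corresponding parent and its descendants, omitting the branch through $\pi(v)$. Map the accompanying $B_h$ onto the double of the omitted branch.

The map $\pi$ is injective on each block and sends the exit to $a_R$. The entry link and down-link of a $B^-_{h+1}$ lie over the same edge of $T$.

**Lemma 4.3.** Suppose that $\bar K$ is a tree and $a_R\notin K$. Given two walks in $K$ from $a_L$, the view determines whether their lifts to $\mathcal G_3$ from the entrance end at the same vertex.

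*Proof.* Let $\hat K$ be the component of $\pi^{-1}(K)$ containing the entrance. We show that the view determines $\hat K$ as a cover of $K$.

Every uncertified edge is a cut edge of $K$. A cycle of $\hat K$ lies in one block, so it projects to a cycle of $K$. Hence lifts of uncertified edges are cut edges of $\hat K$. Removing them leaves *pieces*, which are arranged in a tree. A piece is either a single uncertified vertex or a component of the preimage of a cluster.

It suffices to describe a piece over a cluster $S$ in terms of $S$ and the image of the vertex $z$ at which the piece is entered. Let $\beta$ be the block containing $z$, and let $x\in T$ be the projection of $z$. Define an edge $e$ of $T$ at $x$ as follows.

- If $z$ is not a top of $\beta$, let $e$ lead from $x$ towards the projection of the tops.
- If $z$ is a top, let $e$ be the projection of the entry link of $\beta$. This link exists because $a$ is uncertified.

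We claim that $e\notin S$. Take a simple path in $\hat K$ from the entrance to $z$. It meets the piece only at $z$. Once it enters $\beta$ it stays there, and it uses a lift of $e$ that has an endpoint $y\in\beta$ over $x$.

If $e\in S$, this lift belongs to the piece containing $y$, which must therefore differ from the piece containing $z$. But the subpath from $y$ to $z$ lies in $\beta$. It projects injectively to a simple path in $K$ between two vertices over $S$. The copies of $S$ form a connected graph, since $S$ contains a leaf. So this simple path uses no uncertified edge, and $y$ and $z$ lie in the same piece. This is a contradiction.

It follows that all edges of $S$ reached by descending from $x$ lift to edges of $\beta$, on both sides. Every other edge of $S$ at the vertices so reached, including $x$, lifts to an up-link leaving $\beta$. Beyond such a link, the two rules of Section 3.1 prescribe which edges of $S$ lie inside blocks and which are links. This description uses only $S$ and $\pi(z)$. ∎

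*Proof of Proposition 3.2.* Let $G^\circ$ be defined like $G$, but without truncating blocks of level $k$. The two graphs give the same answers until a stub of level $k$ is queried. By Lemma 4.1, it is enough to bound the probability of seeing the exit in $G^\circ$.

The graph $G^\circ$ consists of $\mathcal G_3$ with one branch of each mark attached at every vertex of height $1,\dots,n-1$. These branches are independent, and the distribution of each depends only on its mark and on the height and side of that vertex. A simulator can generate them itself and insert their links at random among the parent ports. Thus a row query in $G^\circ$ costs at most $D+3$ steps in $\mathcal G_3$.

A player in $T^{(2)}$ can in turn simulate each step in $\mathcal G_3$ with one step. For every simulated vertex, the player stores a walk in $K$ that lifts to it. The numbering at that vertex is the numbering at its image, composed with an independent uniform element of the group in Section 3.3. This makes the numberings on $\mathcal G_3$ independent and uniform.

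By Lemma 4.3, the player can decide whether a simulated vertex is new, as long as $\bar K$ is a tree and $a_R\notin K$. If either condition fails, the player stops. Seeing the exit would put $a_R$ in $K$. The player makes at most $2^{\sqrt n/10}$ steps, so Lemma 4.2 completes the proof. ∎

## 5 Quantum walks and functions of planar matrices

### 5.1 Embedding a tridiagonal matrix

Put $m=2n+1$. A vertex of height $h$ lies in *column* $n+1-h$ if it is on the left, and in column $n+1+h$ if it is on the right. Leaves lie in column $n+1$.

Let $J$ be a real symmetric tridiagonal matrix of size at least $m$, with entries of absolute value at most 1. Give each vertex of $G$ in column $c$ the diagonal entry $J_{cc}$. Give each edge between columns $c$ and $c+1$ the weight $J_{c,c+1}/\sqrt D$. Attach the rest of $J$ as a weighted path at the exit. Write the resulting matrix as $A_0+E$, where $E$ contains the links.

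**Lemma 5.1.** We have $\|A_0\|\le\|J\|$ and $\|E\|\le\eta:=(u+1)/\sqrt D$. The uniform superpositions over the columns of the first block, together with the vertices of the attached path, span an invariant subspace on which $A_0$ acts as $J$.

*Proof.* Each row of $E$ has at most $u+1$ nonzero entries, each of absolute value at most $1/\sqrt D$. This bounds $\|E\|$.

Removing the tops of $B_h$ leaves $D$ copies of $B_{h-1}$. The tops couple only to the uniform combination of these copies, and this coupling multiplies the edge weight by $\sqrt D$. By induction, the matrix of $B_h$ is a direct sum of principal submatrices of $J$, one of which acts on its column states. In the first block, the attached path extends that summand to $J$. The matrices of $B_h^-$ and of stubs are principal submatrices of that of $B_h$. ∎

*Proof of Theorem 1.4.* Attach one pendant vertex at the exit. The exit is then the only vertex of degree $D+1$. Let $A$ be the adjacency matrix divided by $\sqrt D$. Take $J$ to be the adjacency matrix of the path on $m$ vertices, and include the pendant edge in $E$. Then $A=A_0+E$, and still $\|E\|\le\eta$.

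As in [6], we run the walk for a random time. The eigenvalues $2\cos(j\pi/(m+1))$ of $J$ differ by at least $\Delta=12/(m+1)^2$. Each unit eigenvector has the same squared amplitude $w_j$ at both ends, and $\sum_jw_j=1$. For $t$ uniform in $[0,\tau]$, with $\tau=m(m+1)^2/3$, we get
$$\mathbb E\,|\langle m|e^{itJ}|1\rangle|^2\ge\sum_jw_j^2-\frac{2}{\tau\Delta}\ge\frac1{2m}.$$

Choose $D=O(n^8)$ so that $\tau\eta\le1/(5\sqrt m)$. Since $\|e^{itA}-e^{itA_0}\|\le\tau\eta$, the root mean square amplitude from the entrance to the exit is at least $1/(2\sqrt m)$. Measuring after the walk therefore finds the exit with probability at least $1/(4m)$.

Sparse Hamiltonian simulation [3] implements the walk to inverse polynomial error with $\mathrm{poly}(n)$ queries and gates. We repeat it $O(n)$ times and check the degree of each outcome. The classical bound follows from Proposition 3.2. ∎

*Proof of Theorem 1.5.* Take $n=\lfloor(d-2)/4\rfloor$, so that $m\le d/2$. Let $J_0,J_1$ be given by Lemma 2.1. Choose $D=O(d'^7/\varepsilon^2)$ so that $\eta\le\varepsilon/(48d'^3)$.

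For a uniformly random bit $b$, apply Lemma 5.1 to $J_b$ and put $A=(A_0+E)/(1+\eta)$. Then $\|A\|\le1$ and $\|A-A_0\|\le2\eta$. Lemma 3.1 gives the claims about treewidth, sparsity and dimension.

Let $i$ be the entrance, and let $p$ be a polynomial of degree $d'$ within $\varepsilon/8$ of $f$. Applying Lemma 2.2 to $p$ gives
$$|f(A)_{ii}-f(J_b)_{11}|\le\frac{2\varepsilon}{8}+6d'^3\eta\le\frac{3\varepsilon}8 .$$
The values of $f(A)_{ii}$ for $b=0$ and $b=1$ thus differ by more than $5\varepsilon/4$. An estimate with error $\varepsilon/2$ determines $b$.

Away from the exit and the attached path, the nonzero entries depend only on the columns and not on $b$. So one row query simulates either matrix oracle, and the answers carry no information about $b$ until the event in Proposition 3.2 occurs. This gives a lower bound of $2^{\sqrt n/10}/(D+3)=\Omega(2^{\sqrt d/21}/s)$. ∎

### 5.2 Reducing the sparsity

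We use a first-order perturbation gadget, in the spirit of [4, 13]. The fans ensure that it preserves planarity without revealing more than a row query does.

*Proof of Theorem 1.6.* Apply the preceding construction with $f(x)=\cos(\tau x)$ and $\varepsilon=1/2$. Counting sign changes gives $d=\Omega(\tau)$, and Jackson's theorem [15] gives $d'=O(\tau)$. We obtain matrices $A$ of sparsity $\mathrm{poly}(\tau)$ for which the two values of $\cos(\tau A)_{ii}$ differ by more than $5/8$.

Replace each vertex $v$ by a tree $Y_v$ of maximum degree three. This tree has a centre $c_v$, and one terminal leaf for each edge at $v$. The centre is joined to the root of the fan of $v$, if it has one. It is also joined to the root of a binary tree carrying the remaining edges, if any, in port order. Each old edge now joins two terminals.

Twins have corresponding fans. So, apart from subdivisions and pendant trees, each block is still the double of a tree. The new graph therefore has treewidth two and maximum degree three.

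Let $\sigma=\mathrm{poly}(\tau)$ bound the sizes of the trees $Y_v$, and let $0<\delta\le1/(2\sqrt\sigma)$. Let $g_v$ be the positive unit vector on $Y_v$ that equals $\delta$ away from the centre. Then $\|g_v-|c_v\rangle\|\le2\delta\sqrt\sigma$. Define a symmetric matrix $M$ by
$$\xi^TM\xi=\delta^2\sum_v\sum_{xy\in Y_v}\left(\frac{\xi_x}{g_v(x)}-\frac{\xi_y}{g_v(y)}\right)^2 .$$
It has norm at most 6, and its kernel is spanned by the $g_v$.

If $\xi$ is supported on $Y_v$ and orthogonal to $g_v$, then Cauchy–Schwarz along paths to the centre gives
$$\|\xi\|^2\le\Big\|\xi-\frac{\xi_{c_v}}{g_v(c_v)}\,g_v\Big\|^2\le\sigma^2\,\xi^TM\xi .$$
Hence the pseudoinverse $R$ of $M$ has norm at most $\sigma^2$.

Let $W$ have entry $A_{vv'}$ on the edge that replaces $vv'$, and diagonal entry $\delta^2A_{vv}/g_v(c_v)^2$ at $c_v$. Then $\|W\|\le1$. If $P$ projects onto $\ker M$, then $PWP=\delta^2A$ in the basis $(g_v)$.

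For $0<w\le1$, put $H'=M+wW$ and $V=P-wRWP$. Using $MR=I-P$, we find
$$H'V-V(wPWP)=w^2(RWPWP-WRWP).$$
The right side has norm at most $2w^2\sigma^2$, and $\|V-P\|\le w\sigma^2$. Integrating up to time $t'=\tau/(w\delta^2)$ gives
$$\big|\langle c_i|e^{\mathrm it'H'}|c_i\rangle-\langle i|e^{\mathrm i\tau A}|i\rangle\big|\le4\delta\sqrt\sigma+2w\sigma^2(1+\tau/\delta^2).$$

Take $\delta=1/(128\sqrt\sigma)$. This error is then at most $1/16$ for all $w$ below some inverse polynomial in $\tau$. Given a large $t$, let $\tau=t^c$ for a sufficiently small constant $c>0$, and choose $w$ so that $7t'=t$. Put $H=H'/7$.

The matrix $H$ is 4-sparse and has norm at most 1. The two values of $\cos(tH)_{c_ic_i}$ differ by more than $1/2$, so an estimate with error $1/4$ determines $b$.

Name each new vertex by the name of $v$ and its position in $Y_v$. A row of $H$ can be computed from the row of $v$ and, at a terminal, the row of one neighbour. Proposition 3.2 therefore gives a classical lower bound of $2^{\Omega(\sqrt\tau)}=2^{t^{\Omega(1)}}$. On the quantum side, Hamiltonian simulation [9] and the Hadamard test use $O(t)$ queries. ∎

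## 6 Summary and future work

We have shown that, when the graph is hidden behind the sparse-access oracle, exponential quantum speedups survive the restriction to planar graphs of treewidth two. Three questions remain.

First, Theorems 1.4 and 1.5 use polynomial sparsity, while Theorem 1.6 uses weights and treats one family of functions. We have not proved a separation for unweighted planar graphs of bounded degree, or for every $f$ at constant sparsity.

Second, the exponent in Theorem 1.5 is $\sqrt d$, whereas it is linear in $d$ for general matrices [14]. The recursive algorithm of Section 1.1 crosses our graphs with $2^{O(\sqrt{n\log n})}$ row queries, so Proposition 3.2 is close to tight. We do not know whether other planar graphs give a linear exponent.

Third, our proof uses the fact that twin vertices order their children independently. It does not apply if the oracle also supplies a planar embedding. It would be interesting to know whether an exponential speedup is possible in that model.
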